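\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\rk}{\operatorname{rk}}

\title{Generic identification and root-$n$ estimation for marginal structural quantile models with unmeasured confounding under rank similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When sequential ignorability is in doubt, the effect of a time-varying treatment is usually studied by sensitivity analysis, or with instruments or proxies. We show that a marginal structural quantile model (MSQM) can be identified without any of these. We consider $K$ binary treatments, rank similarity, and a smooth MSQM that holds at all quantile levels and has treatment interactions up to order $s$. Given the latent outcome rank, the treatments follow a log-linear model with interactions up to order $r$, whose coefficients are unknown smooth functions of that rank. For $1\le r,s\le K-1$, we prove that the causal quantile curves are generically identified if $r+s<K$, and generically not identified if $r+s\ge K$. Generic means for almost every weighted polynomial perturbation of any given model, and exceptions exist. For the additive MSQM with $K\ge r+2$, identification holds for every causal curve, including the null, when only the confounding is perturbed. Generic identification of the additive MSQM also extends to every analytic treatment model with nonsingular information and fewer than $2^K/(K+1)-1$ parameters. When $r+s<K$, we construct an estimator that is generically root-$n$ consistent and asymptotically Gaussian, uniformly on compact intervals within an open set of quantile levels of measure one.
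\end{abstract}

\section{Introduction}\label{sec:intro}

In longitudinal observational studies, treatment often responds to a prognosis that the clinician can see and the analyst cannot. A patient who appears likely to remain severely hypertensive, for example, may be given medication in every period for reasons absent from the health record. Such confounding need not be equally strong across the outcome distribution. A study of quantile causal effects must therefore contend with an unknown function of the quantile level in each period.

Hogan and Lee (2004) introduced the marginal structural quantile model (MSQM), and Cheng, Hu and Li (2024) developed its doubly robust estimation under sequential ignorability. For unmeasured confounding, Cheng et al.\ correct their estimators with confounding functions chosen by the analyst, in the tradition of Robins, Rotnitzky and Scharfstein (2000). They note that the number of sensitivity parameters grows with the number of periods. Methods that learn the confounding from the data usually need an instrument or a proxy, both for quantiles (Chernozhukov and Hansen, 2005; arXiv:2612.12478) and for marginal structural mean models (Ying et al., 2023; Michael et al., 2024). Wang and Blei (2019) suggested that multiple treatments might replace such variables, but D'Amour (2019) showed that a factor model for the treatments does not suffice. Later positive results use parametric models (Kong, Yang and Wang, 2022), or auxiliary variables or treatments with no effect (Miao et al., 2023). Closest in spirit to our work is identification through heteroscedasticity (Klein and Vella, 2010; Lewbel, 2012), which recovers a constant linear effect from the way second moments vary with exogenous covariates.

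In this article, we determine when an MSQM is identified by the treatments and the outcome alone. We assume that the MSQM holds at all quantile levels and that outcome ranks are similar across regimens. Every coefficient of the treatment model may be an unknown smooth function of the latent rank. Our main result is a sharp threshold: for log-linear treatment models, generic identification holds exactly when the interaction orders of the structural and treatment models sum to less than the number of periods. The confounder is continuous, the treatments are binary, and all of them may be confounded and may affect the outcome. No parametric form is assumed for the outcome distribution. For the additive MSQM we obtain two further results, one for every causal curve and one for general parametric treatment models. Finally, we show that estimation is generically possible at the root-$n$ rate, on intervals that avoid a closed null set of quantile levels. Our proofs borrow the idea of counting derivatives from the theory of generic observability (Aeyels, 1981; Gauthier and Kupka, 1996). The main new ingredients are rank inequalities for polynomials on the set of regimens.

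\section{Marginal Structural Quantile Model with Unmeasured Confounding}\label{sec:model}

We observe $n$ independent copies of $(A,Y)$, where $A=(A_1,\dots,A_K)\in\A=\{0,1\}^K$ is the treatment history and $Y$ is a continuous outcome. Let $N=2^K$. For a regimen $a$, write $Y_a$ for the potential outcome, $|a|=\sum_k a_k$, and $a^C=\prod_{k\in C}a_k$ for $C\subseteq\{1,\dots,K\}$. A dot denotes differentiation in the quantile level, and smooth means infinitely differentiable. Baseline covariates can be handled by conditioning. Time-varying covariates are integrated out and need not be recorded.

The MSQM of order $s$ specifies the $q$-th quantile of $Y_a$ as
\begin{equation}\label{msqm}
Q_a(q)=x(a)^T\theta(q),\qquad x(a)=(a^C:|C|\le s)\in\R^p .
\end{equation}
For $s=1$ this is the additive model $Q_a(q)=\theta_0(q)+\sum_k\theta_k(q)a_k$, which Cheng et al.\ (2024) fit over a range of levels. Let $U_a=Q_a^{-1}(Y_a)$ be the rank of the potential outcome. We assume throughout:
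\begin{itemize}
\item[(A1)] \emph{Consistency:} $Y=Y_A$.
\item[(A2)] \emph{Structural model:} \eqref{msqm} holds for all $q\in(0,1)$, $\theta$ is smooth, and $\ell_a=x(a)^T\dot\theta>0$ for all $a$.
\item[(A3)] \emph{Rank similarity:} the joint law of $(U_a,A)$ is the same for all $a$.
\item[(A4)] \emph{Treatment model:} the law of $A$ given $U_a=q$ is $\pi_{\alpha(q)}$. Here $\{\pi_\alpha:\alpha\in\R^d\}$ is a known family of strictly positive laws on $\A$, real analytic in $\alpha$, and $\alpha(\cdot)$ is an unknown smooth function.
\end{itemize}
Assumption (A3) is a version of the condition of Chernozhukov and Hansen (2005), and is weaker than rank preservation. Ignorability would make $\pi_{\alpha(q)}$ constant in $q$. Assumption (A4) places no bound on its variation.

Two treatment families are of particular interest. The \emph{log-linear family of order $r$} and the \emph{sequential logistic family of order $r$} are, respectively,
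\[
\pi_\alpha(a)\propto\exp\Big(\sum_{1\le|C|\le r}\alpha_Ca^C\Big),
\qquad
\operatorname{logit}\pi_\alpha(A_k=1\mid a_1,\dots,a_{k-1})=\sum_{\substack{C\subseteq\{1,\dots,k-1\}\\|C|\le r-1}}\alpha_{k,C}\,a^C .
\]
With $r=1$, the treatments are independent given the rank. The sequential logistic family with $r=2$ is the usual propensity score model with main effects of all earlier treatments, except that its coefficients now depend on the latent rank.

We call a pair $(\theta,\alpha)$ satisfying the smoothness and positivity conditions above a \emph{model}. Every model is realized by taking $Y_a=Q_a(U)$ with $U$ uniform. The observed law is given by $G_a(y)=P(A=a,Y\le y)$. By (A1)--(A4), $G_a\{Q_a(q)\}=\int_0^q\pi_{\alpha(u)}(a)\,du$. Hence its density $g_a$ is positive on $\mathcal Y_a=Q_a\{(0,1)\}$, and
\begin{equation}\label{obs}
g_a\{Q_a(q)\}\,\ell_a(q)=\pi_{\alpha(q)}(a)\quad(a\in\A),\qquad\sum_aG_a\{Q_a(q)\}=q .
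\end{equation}
A model is \emph{identified} if every model with the same observed law has the same $\theta$.

Identification in latent variable problems often holds only outside a negligible set (Allman, Matias and Rhodes, 2009). Since our parameters are functions, we define negligibility by finite-dimensional perturbations, following Hunt, Sauer and Yorke (1992). Take any model $(\theta^0,\alpha^0)$, any integer $D\ge N(N+1)$, and any smooth weight $w>0$ with $pDw<\min_ax(a)^T\dot\theta^0$. Let $W_\xi$ be the $\R^{p+d}$-valued polynomial of degree less than $D$ with coefficients $\xi\in(-1,1)^{(p+d)D}$. Then
\begin{equation}\label{pert}
(\dot\theta_\xi,\alpha_\xi)=(\dot\theta^0,\alpha^0)+wW_\xi,\qquad\theta_\xi(1/2)=\theta^0(1/2),
\end{equation}
defines a model. A property holds \emph{generically} if, for every choice of $(\theta^0,\alpha^0,D,w)$, it holds for Lebesgue almost every $\xi$. It holds \emph{for every $\theta$ and generic confounding} if the same is true when only $\alpha^0$ is perturbed. Genericity restricts the true model only. Competing explanations of the data range over all models.

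\section{Identification}\label{sec:id}

\subsection{A sharp threshold}

We prove a property stronger than identification. A \emph{fitting arc} is a pair $(\widetilde\theta,\widetilde\alpha)$ on an open interval, with $(\dot{\widetilde\theta},\widetilde\alpha)$ of class $C^N$, such that $\widetilde Q_a=x(a)^T\widetilde\theta$ takes values in $\mathcal Y_a$ and
\[
g_a(\widetilde Q_a)\,\dot{\widetilde Q}_a=\pi_{\widetilde\alpha}(a)\qquad(a\in\A).
\]
The true model is \emph{rigid} if every fitting arc, however short, has $\widetilde\theta$ contained in the curve $\theta\{(0,1)\}$.

A rigid model is identified. Indeed, a model with the same observed law is a fitting arc, so each $\widetilde\theta(v)$ equals some $\theta(q)$, and the second equation in \eqref{obs} gives $v=q$. This argument uses neither the tails nor the support endpoints of the outcome.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) hold for an MSQM of order $s$, and let $1\le r,s\le K-1$.
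(i) If $r+s<K$ and the treatment family is log-linear or sequential logistic of order $r$, then the model is generically rigid, and hence generically identified.
(ii) If $r+s\ge K$ and the treatment family is log-linear of order $r$, then the model is generically not identified.
\end{theorem}

The proof is given in Appendices A--C. The threshold has a simple reading. We observe $N$ functions and have $p+d$ unknown functions, and $p+d<N$ exactly when $r+s<K$. This count alone proves neither part, because the equations are nonlinear and the densities are evaluated at unknown points. The reason for (i) is that a false curve must match different true ranks under different regimens. The densities at those points then have too many freely varying derivatives to come from a single arc.

For the additive MSQM, three periods suffice when $r=1$, and four suffice with main-effects logistic propensity scores. With more periods both models can be rich: if $K=2m+1$, each may contain all interactions up to order $m$, which is about half of the saturated parameters. Once $\theta$ is known, \eqref{obs} gives $\pi_{\alpha(q)}$ and hence the joint law of $(Y_a,A)$. The confounding functions of Cheng et al.\ (2024), taken without covariates, are therefore identified as well.

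\subsection{The additive model}

Theorem \ref{thm:main} leaves open whether special causal curves, such as the null, are always among the exceptions. It also treats only two treatment families. We address both points for $s=1$. For a regimen $c$, let $\mathcal S_c$ consist of the $K$ regimens that differ from $c$ in one period and the regimen that differs from $c$ in all periods. Consider the condition
\begin{itemize}
\item[(R)] for some $\alpha^*$ and $c$, the vectors $\big(1,\partial_\alpha\log\pi_{\alpha^*}(a)\big)$, $a\notin\mathcal S_c$, span $\R^{d+1}$.
\end{itemize}

\begin{theorem}\label{thm:add}
Suppose that (A1)--(A4) hold for the additive MSQM, with $K\ge3$.
(i) If the treatment family is log-linear or sequential logistic of order $r$, with $1\le r\le K-2$, then the model is rigid for every $\theta$ and generic confounding.
(ii) For any treatment family satisfying (R), the model is generically rigid. Condition (R) holds whenever the Fisher information of $\pi_\alpha$ is nonsingular at some $\alpha$ and $(K+1)(d+1)<2^K$.
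\end{theorem}

The proof is given in Appendices A, B and D. Part (i) includes zero and constant treatment effects. In part (ii), $\pi_\alpha$ may be the marginal treatment law in a longitudinal model with further hidden time-varying confounders, subject to the stated conditions on that marginal family. The permitted dimension is within a factor of about $K+1$ of the saturated dimension.

\begin{remark}
Condition (R) also allows a second confounder with an unspecified distribution. Suppose that, given the rank $q$ and a frailty $F$, the treatments are independent with logits $F+b_k(q)$. Integrating out $F$ gives the log-linear family generated by the functions $\sum_kb_ka_k+\varphi(|a|)$ (Tjur, 1982). Let $K\ge4$ and $c=(1,1,0,\dots,0)$. If such a function vanishes outside $\mathcal S_c$, it vanishes at all but at most one regimen with $|a|=2$, so the $b_k$ are equal. Every value of $|a|$ occurs outside $\mathcal S_c$, so the function is zero. Thus this family satisfies (R).
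\end{remark}

\begin{remark}\label{rem:exc}
Genericity cannot be dropped, for any $K$. Let $(A,E)$ have density proportional to $\exp(-e^2/2+e\,b^Ta)$, and let $Y_a=E+\tau^Ta$. This is a model with $r=s=1$. Its observed density is proportional to $\exp[-\{y-(\tau+b)^Ta\}^2/2+(b^Ta)^2/2]$, which is unchanged when $(\tau,b)$ is replaced by $(\tau+2b,-b)$.
\end{remark}

\section{Estimation and Inference}\label{sec:est}

Although \eqref{obs} involves densities, its integrated form allows estimation from empirical distribution functions. Fix $I=[q_-,q_+]\subset(0,1)$ with $q_-<q_+$. Let $\widehat G_a$ be the empirical version of $G_a$, and write $\widehat G\{Q(q)\}$ for the vector with entries $\widehat G_a\{Q_a(q)\}$. For a candidate $(\widetilde\theta,\widetilde\alpha)$ on $I$ with all $\widetilde\ell_a=\dot{\widetilde Q}_a>0$, define the residuals
\[
e(q)=\widehat G\{\widetilde Q(q)\}-\widehat G\{\widetilde Q(q_-)\}-\int_{q_-}^q\pi_{\widetilde\alpha(u)}\,du,
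\qquad e_0=\one^T\widehat G\{\widetilde Q(q_-)\}-q_- .
\]
Let $(\widehat\theta,\widehat\alpha)$ come within $1$ of minimizing
\begin{equation}\label{crit}
\sqrt n\,\big(|e_0|+\|e\|_\infty\big)+|\widetilde\theta(q_-)|+\big\|(\dot{\widetilde\theta},\widetilde\alpha)\big\|_{C^{N+1}(I)}+\max_a\|1/\widetilde\ell_a\|_\infty ,
\end{equation}
and denote its residuals by $(\widehat e,\widehat e_0)$. No bandwidth or known bound on derivatives is needed.

To obtain a Gaussian limit, we add one Newton step. Let $H(q)$ be the $N\times p$ matrix with rows $\pi_{\alpha(q)}(a)x(a)^T/\ell_a(q)$, and let $\Sigma(q)=\partial\pi_\alpha/\partial\alpha^T$ at $\alpha(q)$. Call $q$ \emph{regular} if $[H(q),\Sigma(q)]$ has full column rank. On an interval of regular levels, let $P(q)$ project onto the orthogonal complement of the columns of $\Sigma(q)$, and define
\[
(\mathcal Df)(q)=(Pf)(q)-(Pf)(q_-)-\int_{q_-}^q\dot Pf,\qquad
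\mathcal Lh=\big(\mathcal D(Hh),\ \one^T(Hh)(q_-)\big).
\]
Appendix E shows that $\mathcal L$ generically has a bounded left inverse $\Lambda$, and constructs it. The updated estimator is
\[
\check\theta=\widehat\theta-\widehat\Lambda(\widehat{\mathcal D}\widehat e,\widehat e_0),
\]
where the operators are evaluated at $(\widehat\theta,\widehat\alpha)$. If they are undefined, we set $\check\theta=\widehat\theta$.

\begin{theorem}\label{thm:est}
Suppose that (A1)--(A4) hold, with $K$ and the true model fixed as $n\to\infty$.

(i) If the model is rigid, then $\sup_I|\widehat\theta-\theta|=o_p(1)$.

(ii) In the setting of Theorem \ref{thm:main}(i), or of Theorem \ref{thm:add}(ii) with $\alpha\mapsto\pi_\alpha$ one-to-one, the following holds generically. The regular levels form an open set of measure one. For every $I$ contained in this set, $\sup_I|\widehat\theta-\theta|=O_p(n^{-1/2})$ and
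\[
\sqrt n(\check\theta-\theta)\rightsquigarrow-\Lambda\big(\mathcal D\mathbb G,\ \one^T\mathbb G(q_-)\big)\quad\text{in }\ell^\infty(I)^p,
\]
where $\mathbb G$ is the mean-zero Gaussian limit of $\sqrt n(\widehat G-G)\{Q(\cdot)\}$.

(iii) For the additive MSQM and the log-linear family of order $r\ge1$, a level $q$ is regular if at least $r+2$ of $\dot\theta_1(q),\dots,\dot\theta_K(q)$ are nonzero. If $K\ge r+3$, then generically every level is regular.
\end{theorem}

The proof is given in Appendices E and F; probability statements are in outer probability where necessary. Part (ii) gives asymptotic normality of every regimen contrast, including always versus never treated, although the outcome distribution and the confounding are both infinite-dimensional. Part (iii) shows that regularity is supplied by effects that vary across quantiles. For the additive MSQM and a log-linear family with $K\ge r+3$, the Gaussian limit generically holds on any fixed range, such as $[0.05,0.95]$.

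\section{Discussion}

In a sensitivity analysis, each added period brings more parameters to specify. In the models studied here, added periods also bring restrictions, and for fixed interaction orders these eventually determine the confounding. The price is that the MSQM, rank similarity and the treatment family must all be correct. These assumptions are not implied by sequential ignorability given measured covariates, so the two approaches are complementary.

Our limit theory is pointwise in the true model. Precision can be poor near exceptions such as that in Remark \ref{rem:exc}, and we give no bound on the constants. For exactly constant effects, Theorems \ref{thm:add}(i) and \ref{thm:est}(i) give consistency under generic confounding, but no rate. We have not studied efficiency, the computation of the nonconvex criterion \eqref{crit}, or finite-sample performance. These questions, and inference that remains valid near the exceptional set, need attention before routine use.

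\section*{Appendix A: Preliminary lemmas}

Let $\cP_j\subseteq\R^{\A}$ be the polynomials of degree at most $j$, and put $\chi(a)=(-1)^{|a|}$. Products and quotients of vectors are taken entrywise, and $\oplus$ denotes addition modulo 2. For $B\subseteq\A$, $\R^B$ denotes the vectors supported on $B$, and $V|_B$ the restriction of a subspace $V$ to $B$. We use two standard facts.
\begin{itemize}
\item[(F1)] $\cP_j$ is invariant under $a\mapsto c\oplus a$, and its elements interpolate arbitrary values uniquely on any Hamming ball of radius $j$.
\item[(F2)] $\sum_a\chi(a)f(a)=0$ for $f\in\cP_{K-1}$. Hence, by counting dimensions, $\cP_j^\perp=\chi\cP_{K-j-1}$.
\end{itemize}

\begin{lemma}\label{lem:count}
Let $\Phi(\xi,\omega)$ be a smooth vector-valued function on an open subset of $\R^M\times\R^k$. The set of $\xi$ for which some $\omega$ satisfies $\Phi(\xi,\omega)=0$ and $\operatorname{rank}\partial_\xi\Phi(\xi,\omega)>k$ is Lebesgue null.
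\end{lemma}

\begin{proof}
Near such a point, $k+1$ components of $\Phi$ define a manifold of dimension $M-1$ that contains the zeros of $\Phi$. Its projection to $\R^M$ is null. Countably many neighborhoods suffice.
\end{proof}

For $z=(t,\alpha)$ with all $\ell_a=x(a)^Tt>0$, put
\[
\lambda_a(z)=\log\pi_\alpha(a)-\log\ell_a ,
\]
and let $J(z)$ be the $N\times(p+d)$ Jacobian of $\lambda$. Its column space is $V(z)=T(\alpha)+\cP_s/\ell$, where $T(\alpha)$ is spanned by the constant function and the scores of $\pi_\alpha$. Define $\rk(B)=\max_z\dim V(z)|_B$, and call $z$ \emph{typical} if it attains this maximum for every $B$. By analyticity, the other points form a closed null set.

Along a model we write $z(q)=(\dot\theta(q),\alpha(q))$. For each $q$, the map $\xi\mapsto z_\xi(q)$ in \eqref{pert} is an affine submersion. By Fubini's theorem,
\begin{equation}\label{typ}
\text{for almost every $\xi$, the point $z_\xi(q)$ is typical for almost every $q$.}
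\end{equation}

For both families of order $r$, $d+1=\dim\cP_r$, and $T(\alpha)=\cP_r$ whenever the treatments are independent under $\pi_\alpha$. This is immediate for the log-linear family. For the sequential logistic family, the scores at such a point are $(a_k-EA_k)a^C$, whose leading monomials run through the nonconstant monomials of degree at most $r$.

Call a partition of $\A$ \emph{admissible} if each block is the zero set of a nonzero element of $\cP_s$. Such a partition has at least two blocks.

\begin{lemma}\label{lem:rank}
In the setting of Theorem \ref{thm:main}(i), or when $s=1$, $K\ge3$ and (R) holds, $\rk(\A)=p+d$. Moreover, every admissible partition has a block $B$ with
\begin{equation}\label{split}
\rk(B)+\rk(B^c)\ge p+d+1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\alpha=0$ in the first setting and $\alpha=\alpha^*$ in the second, and put $T=T(\alpha)$, so that $\dim T=d+1$. It suffices to prove the claims for $\rk^*$, the maximal rank over $t$ with this $\alpha$ fixed. Since minors are rational in $t$, the maximum is unchanged if we allow any $\ell\in\cP_s$ with no zeros.

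\emph{Step 1: a degeneration.} Let $Z=\{a:1\le|a|\le s\}$ and $Z^+=Z\cup\{\one\}$, so that $|Z^+|=p$. The polynomial
\[
L(a)=\prod_{i=1}^s(|a|-i)
\]
has zero set exactly $Z$. Together with (F1), this shows that $\cP_s$ interpolates arbitrary values on $Z^+$. For a regimen $b$ with $|b|=s$, the polynomial $\prod_{k:b_k=1}a_k-L(a)/L(\one)$ has zero set exactly $Z_b=Z^+\setminus\{b\}$. To check this outside $Z^+$, note that $L(0)\ne0$ and that $0<L(a)/L(\one)<1$ for $s<|a|<K$.

Let $L_*$ be one of these polynomials, with zero set $Z_*$, and take $\ell=L_*+\epsilon$. For $h\in\cP_s$, the vector $\epsilon h/\ell$ converges to $h1_{Z_*}$ as $\epsilon\to0$. Lower semicontinuity of rank gives
\begin{equation}\label{degen}
\rk^*(B)\ge\dim(T+\R^{Z_*})|_B\qquad\text{for every }B\subseteq\A .
\end{equation}

\emph{Step 2: separating a pair.} Suppose that $T\cap\R^{Z^+}=\{0\}$. Then \eqref{degen} gives $\rk^*(\A)=p+d$. If $b\in B$ and $\one\notin B$, apply \eqref{degen} to $B$ with $Z_*=Z$, and to $B^c$ with $Z_*=Z_b$. Since $Z\cap B=Z^+\cap B$ and $Z_b\cap B^c=Z^+\cap B^c$,
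\[
\rk^*(B)+\rk^*(B^c)\ge\dim(T+\R^{Z^+})|_B+\dim(T+\R^{Z^+})|_{B^c}\ge\dim(T+\R^{Z^+})=p+d+1 .
\]
By translation, if $T\cap\R^{c\oplus Z^+}=\{0\}$, then $\rk^*(\A)=p+d$, and \eqref{split} holds whenever $B$ separates $c\oplus\one$ from some $c\oplus b$ with $|b|=s$.

\emph{Step 3: the two settings.} For $s=1$ we have $c\oplus Z^+=\mathcal S_c$, and (R) gives $T\cap\R^{\mathcal S_c}=\{0\}$. No nonzero element of $\cP_1$ vanishes on all of $\mathcal S_c$. Thus the block containing $c\oplus\one$ misses some $c\oplus b$, and Step 2 applies.

In the setting of Theorem \ref{thm:main}(i), $T=\cP_r$. If $f\in T$ is supported on $c\oplus Z^+$, then $\sum_a\chi fh=0$ for all $h\in\cP_s$ by (F2), and interpolation gives $f=0$. Step 2 therefore applies for every $c$. It proves \eqref{split} unless every pair at Hamming distance $K-s$ lies in a common block.

In that remaining case, the blocks are the two parity classes, because the vectors of weight $K-s$ generate a group containing all vectors of even weight. Choose $t$ with $\ell>0$ that attains all the ranks $\rk^*$. If \eqref{split} failed, $V$ would be the direct sum of its restrictions to the two classes. As $V$ contains the constants, it would contain $\chi$. But $\ell V\subseteq\cP_{r+s}\subseteq\cP_{K-1}$, so (F2) would give $\sum_a\ell_a=0$, a contradiction.
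\end{proof}

\section*{Appendix B: Proofs of Theorems \ref{thm:main}(i) and \ref{thm:add}(ii)}

Write $jz=(z,\dot z,\dots,z^{(N)})$ for the jet of $z$. By \eqref{obs}, the $i$-th derivative of $\log g_a$ at $Q_a(q)$ is $(\ell_a^{-1}d/dq)^i\lambda_a\{z(q)\}$. Collect these derivatives, for $0\le i\le N$, as $\Gamma_a\{jz(q)\}$. The smooth map $\Gamma_a$ does not depend on the model. Its $i$-th component depends only on $z,\dots,z^{(i)}$, and its derivative in $z^{(i)}$ is $\ell_a^{-i}J_a(z)$, where $J_a$ is row $a$ of $J$. The Jacobian of $(\Gamma_a)_{a\in B}$ is thus block triangular. At a typical $z$, its rank is at least $(N+1)\rk(B)$.

Take $\xi$ satisfying \eqref{typ}, and suppose that the corresponding model has a fitting arc leaving the true curve. Define $q_a(v)=Q_a^{-1}\{\widetilde Q_a(v)\}$. These functions have positive derivatives, and $\widetilde\theta(v)$ lies on the true curve exactly when they all agree at $v$. Hence they do not all agree on a nonempty open set. By \eqref{typ}, we can choose $v$ in this set so that every $z_\xi\{q_a(v)\}$ is typical.

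Let $q_1,\dots,q_m$ be the distinct values of $q_a(v)$, where $2\le m\le N$, and let $B_1,\dots,B_m$ be their level sets. The block $B_i$ is the zero set of the nonzero polynomial $x(a)^T\{\widetilde\theta(v)-\theta_\xi(q_i)\}$, so the partition is admissible. Computing the derivatives of $\log g_a$ at $\widetilde Q_a(v)$ from the true model and from the arc gives
\begin{equation}\label{jets}
\Gamma_a\{jz_\xi(q_i)\}-\Gamma_a(\zeta)=0\qquad(a\in B_i,\ i=1,\dots,m),
\end{equation}
where $\zeta$ is the jet of $(\dot{\widetilde\theta},\widetilde\alpha)$ at $v$.

Regard \eqref{jets} as an equation in $\xi$ and $\omega=(q_1,\dots,q_m,\zeta)$. The dimension of $\omega$ is $k=m+(N+1)(p+d)$. Since $D\ge N(N+1)$ and $w>0$, Hermite interpolation shows that $\xi\mapsto\{jz_\xi(q_i)\}_{i\le m}$ is a submersion. By Lemma \ref{lem:rank} and subadditivity of rank, the derivative of \eqref{jets} in $\xi$ has rank at least
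\[
(N+1)\sum_i\rk(B_i)\ge(N+1)(p+d+1)>k .
\]
By Lemma \ref{lem:count}, such $\xi$ form a null set for each of the finitely many partitions. This proves generic rigidity.

It remains to check the sufficient condition for (R). Scores have mean zero, so nonsingular information implies that some $d+1$ of the vectors $(1,\partial_\alpha\log\pi_\alpha(a))$ are linearly independent. Each regimen belongs to $\mathcal S_c$ for exactly $K+1$ values of $c$. If $(K+1)(d+1)<N$, some $\mathcal S_c$ avoids all of these $d+1$ regimens. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:main}(ii)}

Put $s'=K-r-1$ and $r'=K-s-1$, so that $0\le s'<s$. Let $f(q)=(d/dq)\log\pi_{\alpha(q)}\in\cP_r$. We first show that two conditions hold generically:
\begin{itemize}
\item[(C1)] the map $(\mu,\nu)\mapsto\mu-\ell\nu$ on $\cP_{s'}\times\cP_{r'}$ is injective at $q=1/2$;
\item[(C2)] on every sufficiently small interval around $1/2$, the only solution $\mu(q)\in\cP_{s'}$ of
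\begin{equation}\label{adj}
\dot\mu-f\mu\in\ell\,\cP_{r'}
\end{equation}
is zero.
\end{itemize}

\emph{Step 1: the conditions are generic.} Multiplying $\mu$ by the normalizing constant of $\pi_{\alpha(q)}$, we may replace $f$ in \eqref{adj} by $f^\circ=\sum_C\dot\alpha_Ca^C$. Under (C1), the equation is equivalent to $\dot\mu=M\mu$ and $O_0\mu=0$. Here $M$ and $O_0$ are obtained from the pseudoinverse of the map in (C1) and the projection off its range, and so are rational in $(\ell,f^\circ)$. Every solution satisfies $O_i\mu=0$, where $O_{i+1}=\dot O_i+O_iM$. Thus (C2) holds if $O_0,\dots,O_N$ have trivial common kernel at $q=1/2$.

These are rank conditions on matrices that are rational in finitely many derivatives of $\ell$ and $f^\circ$ at $1/2$. The map from $\xi$ to these derivatives is an affine submersion. It therefore suffices to verify the rank conditions for one choice of the derivatives, for which $\ell$ need not be positive. We take $\ell=L$ from Lemma \ref{lem:rank} and $f^\circ=\sum_k2^ka_k$, both constant in $q$.

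We claim that a real or complex $\mu\in\cP_{s'}$ that vanishes on $Z$, except possibly at one point $b\in Z$, is zero. Since $s'<s$, the sum of $\chi\mu$ over the regimens supported in any $s$ coordinates is zero. As $s<K$, we can choose these coordinates not to contain the support of $b$, which gives $\mu(0)=0$. Choosing them to contain it gives $\mu(b)=0$. Now (F1) proves the claim.

If $\mu=L\nu$, the claim gives $\mu=0$. Then $\nu$ vanishes on $\{|a|>s\}$, a ball of radius $r'$, so $\nu=0$. This verifies (C1). With constant coefficients, $O_i=O_0M^i$. A nontrivial common kernel would be invariant under $M$, and so would contain a complex eigenvector, as in the test of Hautus (1969). We would then have $(\kappa-f^\circ)\mu=L\nu$ for a scalar $\kappa$ and some $\mu\ne0$. Since $f^\circ$ is one-to-one on $\A$, $\mu$ would vanish at all but at most one point of $Z$. This contradicts the claim.

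\emph{Step 2: deforming the curve.} Assume (C1) and (C2), and let $E=\{h\in\cP_s:h(0)=0\}$. We seek a small, nonzero, smooth, compactly supported function $h(q)\in E$ such that
\begin{equation}\label{deform}
\sum_a\chi(a)\mu(a)\big\{\log g_a(Q_a+h_a)+\log(\ell_a+\dot h_a)\big\}=0\qquad\text{for all }\mu\in\cP_{s'} .
\end{equation}
The function $h=0$ is a solution by (F2). The linearization there is
\begin{equation}\label{deformlin}
\sum_a\chi\mu\Big\{\frac{d}{dq}\Big(\frac h\ell\Big)+\frac{fh}{\ell}\Big\}=0 .
\end{equation}
The coefficient of $\dot h$ is the pairing $\langle\mu,h\rangle=\sum_a\chi\mu h/\ell$. We have $\cP_s=E\oplus\R\ell$ and $\langle\mu,\ell\rangle=0$. By (F2) and (C1), no nonzero $\mu\in\cP_{s'}$ is orthogonal to $E$ under this pairing. We can therefore write $E=E_1\oplus E_2$ so that the pairing of $\cP_{s'}$ with $E_1$ is nondegenerate on a small interval $[u_-,u_+]$ around $1/2$. Moreover, $\dim E_2\ge\binom Ks-1\ge1$.

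Write $h=\psi+k$, where $k$ is a small smooth $E_2$-valued function with compact support in $(u_-,u_+)$. Then \eqref{deform} is an ordinary differential equation for $\psi\in E_1$. Solve it with $\psi(u_-)=0$, and put $\mathcal E(k)=\psi(u_+)$.

The derivative of $\mathcal E$ at zero is onto $E_1$. Otherwise, some nonzero $\mu(u_+)\in\cP_{s'}$ is orthogonal to its range. Extend $\mu$ to the interval by solving the linear equation $\langle\dot\mu-f\mu,E_1\rangle=0$. Integrating \eqref{deformlin} by parts gives $\int\langle\dot\mu-f\mu,k\rangle=0$ for every $k$, so $\dot\mu-f\mu$ is also orthogonal to $E_2$. It is orthogonal to $\ell$ because it lies in $\cP_{K-1}$. By (F2), $\mu$ solves \eqref{adj}, contradicting (C2).

Restrict $k$ to a finite-dimensional space, of dimension greater than $\dim E_1$, on which this derivative is onto. The implicit function theorem gives arbitrarily small $k\ne0$ with $\mathcal E(k)=0$. By uniqueness of solutions, $\psi$ vanishes near both endpoints. Extending $h=\psi+k$ by zero gives the required function.

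\emph{Step 3: a second model.} Put $v(q)=\sum_aG_a\{Q_a(q)+h_a(q)\}$. This is an increasing diffeomorphism of $(0,1)$. Define
\[
\widetilde Q\{v(q)\}=Q(q)+h(q),\qquad\widetilde\pi_v(a)=\frac{d}{dv}G_a\{\widetilde Q_a(v)\}.
\]
The $\widetilde\pi_v(a)$ are positive and sum to one, and $\log\widetilde\pi_v\in\cP_r$ by \eqref{deform} and (F2). We have thus constructed a model with the same observed law. If $\widetilde Q=Q$, the component $a=0$ would give $v(q)=q$, and then $h=0$. Hence $\widetilde Q\ne Q$. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:add}(i)}

We repeat Appendix B with $\theta$ fixed. Let $\rk_0(B)$ be the maximal rank, over $\alpha$, of the rows $B$ of the score matrix. Call $\alpha$ typical if it attains all these ranks. The analogue of \eqref{typ} holds for $\alpha_\xi$.

Suppose that a fitting arc leaves the true curve. Near a point where the number of distinct values $q_a(v)$ is largest, the partition $B_1,\dots,B_m$ is constant. Choose $v$ in this neighborhood with all $\alpha_\xi(q_i)$ typical. By the same triangular structure, the derivative of \eqref{jets} in $\xi$ has rank at least $(N+1)\sum_i\rk_0(B_i)$.

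Let $\rho\le K-1$ be the largest affine dimension of a block, attained by $B_1$. Near $v$,
\[
\widetilde\theta(v)=\theta\{q_1(v)\}+k(v),\qquad x(a)^Tk(v)=0\quad(a\in B_1),
\]
so $k$ takes values in a fixed space of dimension $K-\rho$. Thus $\zeta$ is a smooth function, not involving $\xi$, of $q_1$ and the jets of $\dot q_1$, $\dot k$ and $\widetilde\alpha$. With this parameterization, \eqref{jets} has $m+(N+1)(1+K-\rho+d)$ unknowns besides $\xi$. Since $d+1=\dim\cP_r$, Lemma \ref{lem:count} completes the proof once we show that
\begin{equation}\label{excess}
\sum_i\rk_0(B_i)\ge\dim\cP_r+K-\rho+1 .
\end{equation}

Each block $B$ is the zero set of a nonzero affine function $h$. Choose $\alpha$ so that the treatments are independent and $Eh(A)\ne0$. The scores then span the mean-zero elements of $\cP_r$. These include $1-h/Eh(A)$, which equals one on $B$. Hence $\rk_0(B)\ge\dim\cP_r|_B$.

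Each block projects injectively onto some $\rho$ coordinates. If $\rho\le r$, it follows that $\dim\cP_r|_B=|B|$. The sum in \eqref{excess} is then at least $N\ge\dim\cP_r+K+1$, because $r\le K-2$.

If $\rho>r$, put $\beta_j=2^{-j}\sum_{i\le r}\binom ji$. Averaging over centers shows that some Hamming ball of radius $r$ in $\{0,1\}^\rho$ contains at least $\beta_\rho|B|$ points of the projected block. By (F1), $\dim\cP_r|_B\ge\beta_\rho|B|$. Since $\beta_j-\beta_{j+1}=2^{-j-1}\binom jr$,
\[
\sum_i\rk_0(B_i)-\dim\cP_r\ge2^K(\beta_\rho-\beta_K)=\sum_{j=\rho}^{K-1}2^{K-j-1}\binom jr\ge2(K-\rho)\ge K-\rho+1 .
\]
This proves \eqref{excess}. \qed

\section*{Appendix E: Proof of Theorem \ref{thm:est}(i) and (ii)}

\emph{Step 1: consistency.} Since $\|\widehat G-G\|_\infty=O_p(n^{-1/2})$, criterion \eqref{crit} is $O_p(1)$ at the true model. Hence the penalty of the estimator, meaning the last three terms of \eqref{crit}, is $O_p(1)$. Its residuals are $O_p(n^{-1/2})$, whether computed with $\widehat G$ or with $G$.

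Consider any deterministic sequence of candidates with bounded penalties whose residuals under $G$ tend to zero. By the Arzel\`a--Ascoli theorem, along a subsequence $\widetilde\theta$ converges uniformly and $(\dot{\widetilde\theta},\widetilde\alpha)$ converges in $C^N$. The limit has zero residuals. In particular, each $G_a\circ\widetilde Q_a$ is strictly increasing, so $\widetilde Q_a\in\mathcal Y_a$ in the interior of $I$. The limit is therefore a fitting arc with $\sum_aG_a\{\widetilde Q_a(q)\}=q$. Rigidity gives $\widetilde\theta=\theta$, which proves (i). If the treatment family is one-to-one, as both families of order $r$ are, then also $\widetilde\alpha=\alpha$. In that case $(\dot{\widehat\theta},\widehat\alpha)$ is consistent in $C^N(I)$.

\emph{Step 2: generic injectivity of $\mathcal L$.} We have $[-H,\Sigma]=\operatorname{diag}(\pi_\alpha)J(z)$. By Lemma \ref{lem:rank} and \eqref{typ}, the regular levels generically form an open set of measure one.

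Let $I$ lie in this set, and let $h$ be continuous with $\mathcal Lh=0$. Since $PH$ has full column rank, $h$ is continuously differentiable, and $(d/dq)(Hh)=\Sigma\beta$ for some function $\beta$. As $\one^T\Sigma=0$, we have $\one^THh=0$ throughout $I$. With $\phi_a=x(a)^Th/\ell_a$, the differential equation reads
\begin{equation}\label{lin}
J(z)\binom{\dot h}{\beta}=\operatorname{diag}(\phi)J(z)\dot z .
\end{equation}
Let $\Pi(z)$ project onto $V(z)^\perp$. Then \eqref{lin} gives a smooth linear equation $\dot h=M(z,\dot z)h$ and the constraint
\[
\Phi_0:=\Pi(z)\operatorname{diag}(\phi)J(z)\dot z=0 .
\]
Differentiating $i$ times, and substituting for $\dot h$ at each stage, gives $\Phi_i(h,z,\dots,z^{(i+1)})=0$. The derivative of $\Phi_i$ in $z^{(i+1)}$ is $\Pi\operatorname{diag}(\phi)J$.

This matrix is nonzero when $z$ is typical and $h$ is not a multiple of $\dot\theta$. Otherwise multiplication by $\phi$ would preserve $V(z)$. So would multiplication by the indicator of any level set $B$ of $\phi$, since that indicator is a polynomial in $\phi$. This would give $\rk(B)+\rk(B^c)=p+d$ for every level set. But $\phi$ is nonconstant, so its level sets form an admissible partition, contradicting Lemma \ref{lem:rank}.

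At such a point, $(\Phi_0,\dots,\Phi_{p+1})$ has a derivative in $\xi$ of rank at least $p+2$, while $(q,h)$ has dimension $p+1$. By Lemma \ref{lem:count}, outside a null set of $\xi$ that does not depend on $I$, $h(q)$ is a multiple of $\dot\theta(q)$ whenever $z(q)$ is typical. Since $\one^TH\dot\theta=1$ and $\one^THh=0$, that multiple is zero. By \eqref{typ} and continuity, $h=0$.

\emph{Step 3: the left inverse.} Given a bounded measurable $f$ and $h_0\in\R^p$, let $h[f,h_0]$ solve the linear Volterra equation
\[
h(q)=(PH)^+(q)\Big\{f(q)+(PH)(q_-)h_0+\int_{q_-}^q\dot PHh\Big\},
\]
where $+$ denotes the pseudoinverse. The solution is unique, and is a bounded linear function of $(f,h_0)$ by Gronwall's inequality. Define $\Lambda(f,f_0)=h[f,h_0]$, where $h_0$ minimizes the norm of $\mathcal Lh[f,h_0]-(f,f_0)$ in $L^2(I)^N\times\R$.

The function $h[0,h_0]$ is continuous and equals $h_0$ at $q_-$. By Step 2, this finite-dimensional least squares problem has a nonsingular Gram matrix. Thus $\Lambda$ is linear and bounded in the supremum norm. If $(f,f_0)=\mathcal Lh$, the choice $h_0=h(q_-)$ recovers $h$ and makes the norm zero, so $\Lambda\mathcal Lh=h$. The construction also shows that $\mathcal D$ and $\Lambda$ are continuous in operator norm under uniformly small changes of $(P,\dot P,H)$. By Step 1, $\widehat{\mathcal D}$ and $\widehat\Lambda$ are defined with probability tending to one and are consistent.

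\emph{Step 4: expansion.} Put $h=\widehat\theta-\theta$, $\delta=\|h\|_\infty=o_p(1)$, and $\nu=(\widehat G-G)\{Q(\cdot)\}$. Taylor expansion and asymptotic equicontinuity of the empirical process give, uniformly on $I$,
\[
k:=\widehat G(\widehat Q)-G(Q)=Hh+\nu+o_p(\delta+n^{-1/2}).
\]
With $\sigma(q)=\int_{q_-}^q(\pi_{\widehat\alpha}-\pi_\alpha)$, we have $\widehat e=k-k(q_-)-\sigma$ and $\widehat e_0=\one^Tk(q_-)$. In particular, $\|\sigma\|_\infty=O_p(\delta+n^{-1/2})$.

Because $P\Sigma=0$ and $\Sigma$ has full column rank, $|P\dot\sigma|\le c|\widehat\alpha-\alpha|^2\le c'|\dot\sigma|^2$ with probability tending to one. Step 1 gives $\|\dot\sigma\|_\infty+\|\ddot\sigma\|_\infty=o_p(1)$. Integration by parts now yields
\[
\|\mathcal D\sigma\|_\infty\le c'\int_I|\dot\sigma|^2\le c'\|\sigma\|_\infty\big(\|\dot\sigma\|_\infty+\|\ddot\sigma\|_\infty\big)=o_p(\delta+n^{-1/2}).
\]
Since $\mathcal D$ annihilates constants,
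\[
\Lambda(\mathcal D\widehat e,\widehat e_0)=h+\Lambda\big(\mathcal D\nu,\one^T\nu(q_-)\big)+o_p(\delta+n^{-1/2}).
\]
The left side and $\nu$ are $O_p(n^{-1/2})$, so $\delta=O_p(n^{-1/2})$. Replacing the operators on the left by their estimates changes it by $o_p(n^{-1/2})$. Therefore
\[
\check\theta-\theta=-\Lambda\big(\mathcal D\nu,\one^T\nu(q_-)\big)+o_p(n^{-1/2}),
\]
and Donsker's theorem with the continuous mapping theorem proves (ii). \qed

\section*{Appendix F: Proof of Theorem \ref{thm:est}(iii)}

We use the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). If a density on an open interval is proportional to $e^{-\Psi}$, with $\Psi$ smooth and $\Psi''>0$, then $\operatorname{var}(f)\le E(f'^2/\Psi'')$ for every smooth square-integrable $f$.

The scores are linearly independent mean-zero elements of $\cP_r$. It thus suffices to show that $h\in\cP_1$ and $h/\ell\in\cP_r$ force $h$ to be a multiple of $\ell$. Choose $r+2$ coordinates with $\dot\theta_k\ne0$, and fix the others. On this face, recode the free coordinates as $y_j\in\{-1,1\}$ and rescale $\ell$, so that
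\[
\ell=1-\sum_jt_jy_j,\qquad t_j>0,\qquad\sum_jt_j<1,\qquad h=h_0+\sum_jv_jy_j .
\]
Put $\chi=\prod_jy_j$. Applying (F2) on the face gives $\sum_y\chi h/\ell=\sum_y\chi h^2/\ell=0$.

Substitute $1/\ell=\int_0^\infty e^{-u\ell}du$. Take expectations under the density proportional to $e^{-\Psi(u)}=e^{-u}\prod_j\sinh(ut_j)$ on $(0,\infty)$, and put $f(u)=h_0+\sum_jv_j\coth(ut_j)$. The two identities become
\[
Ef=0,\qquad Ef^2=E\sum_jv_j^2\operatorname{csch}^2(ut_j),
\]
and all the integrals are finite. Here $\Psi''=\sum_jt_j^2\operatorname{csch}^2(ut_j)$ and $f'=-\sum_jv_jt_j\operatorname{csch}^2(ut_j)$. By the Cauchy--Schwarz inequality, $f'^2/\Psi''\le\sum_jv_j^2\operatorname{csch}^2(ut_j)$, strictly unless $v$ is a multiple of $t$. The Brascamp--Lieb inequality excludes strict inequality.

Thus $h-c\ell$ is constant on the face for some scalar $c$. This constant is zero, because $\sum_y\chi(h-c\ell)/\ell=0$ and $\sum_y\chi/\ell=2^{r+2}\int e^{-\Psi}>0$. The scalar $c$ is the ratio of the slopes of $h$ and $\ell$ in any chosen coordinate, so it is the same on every face. Hence $h=c\ell$.

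Finally, apply Lemma \ref{lem:count} to $(\dot\theta_{\xi,j}(q),\dot\theta_{\xi,k}(q))$ with $\omega=q$. Generically no two of these derivatives vanish at the same level. At least $K-1$ are then nonzero at every level, which suffices when $K\ge r+3$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aeyels, D. (1981). Generic observability of differentiable systems. \emph{SIAM Journal on Control and Optimization} 19, 595--603.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 3099--3132.

arXiv:2612.12478 (2026). Doubly robust inference for the quantile treatment effect under unmeasured confounding. Preprint.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis} 10, 1028--1052.

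Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis} 22, 366--389.

Cheng, C., Hu, L. and Li, F. (2024). Doubly robust estimation and sensitivity analysis for marginal structural quantile models. \emph{Biometrics} 80. arXiv:2210.04100.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.

D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding: two cautionary failure cases and a promising alternative. \emph{Proceedings of AISTATS}.

Gauthier, J.-P. and Kupka, I. (1996). Observability for systems with more outputs than inputs and asymptotic observers. \emph{Mathematische Zeitschrift} 223, 47--78.

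Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. \emph{Indagationes Mathematicae} 31, 443--448.

Hogan, J. W. and Lee, J. Y. (2004). Marginal structural quantile models for longitudinal observational studies with time-varying treatment. \emph{Statistica Sinica} 14, 927--944.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society} 27, 217--238.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. \emph{Journal of Econometrics} 154, 154--164.

Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} 109, 265--272.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business and Economic Statistics} 30, 67--80.

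Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{Journal of the American Statistical Association} 118, 1953--1967.

Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. J. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. \emph{Journal of the American Statistical Association} 119, 1240--1251.

Robins, J. M., Rotnitzky, A. and Scharfstein, D. O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, 1--94. Springer.

Tjur, T. (1982). A connection between Rasch's item analysis model and a multiplicative Poisson model. \emph{Scandinavian Journal of Statistics} 9, 23--30.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. \emph{Journal of the American Statistical Association} 114, 1574--1596.

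Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. J. (2023). Proximal causal inference for complex longitudinal studies. \emph{Journal of the Royal Statistical Society, Series B} 85, 684--704.

\endgroup
\end{document}
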